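# Efficient Estimation of Causal Explainability under an Arbitrary Error Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal ANOVA measures the share of an outcome's variation that is produced by a set of factors or by their interaction. Zhang and Gao (2025) identify these shares under independent factors and an additive independent error, and give an estimator that exploits the first restriction. We construct one that exploits both. It attains the efficiency bound of the identifying model for every error law with a finite fourth moment, including laws without a density. For non-Gaussian errors and nonzero explainability, this bound is strictly below the variance of the earlier estimator, by a factor that can be arbitrarily large. No density is estimated, and the $n^{-1/4}$ requirement falls only on the bias of the regression learner. As a result, one estimator is efficient for all Hölder regression functions of $K$ factors with smoothness $s>K/4$, whatever the marginal laws of the factors. No estimator has this property when $s\le K/4$.

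## 1 INTRODUCTION

*"Errors, like straws, upon the surface flow; He who would search for pearls must dive below." — John Dryden.* The unexplained part of an outcome is usually summarized by its variance. Its shape is informative too, because a sharp peak or an edge in the error distribution makes small shifts easier to detect. This matters most when each factor explains only a small share of the outcome.

Causal ANOVA (Gao and Zhao, 2025) gives a counterfactual meaning to the variance shares of Sobol' (2001). Zhang and Gao (2025), hereafter ZG, study their estimation from an i.i.d. sample. Their identification rests on two restrictions: the factors are independent, and the error is additive and independent of them.

The main limit theorem of ZG (their Proposition 4) shows that a one-step estimator attains the efficiency bound of the model with the first restriction alone. It assumes a bounded outcome, positivity of the marginal densities and a Donsker condition. It also requires the rate $o_P(n^{-1/4})$ for the regression function, the conditional second moment and every marginal density. ZG note in their Section 3.3 that the second restriction could lower the variance, but set this aside because the error law is hard to estimate accurately. We show that the whole gain is attainable, with no regularity assumption on that law.

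**Contributions.**

- We construct an estimator that attains the efficiency bound under both restrictions, for total and interaction explainabilities of every order (Theorem 1). When the error has infinite Fisher information, it matches an oracle that knows the regression function up to a constant. We also give confidence intervals (Corollary 1).
- We remove the density, positivity, Donsker and second-moment-regression conditions, and allow unbounded errors. The regression smoothness required falls from $s>K/2$ to $s>K/4$, for arbitrary discrete, continuous or singular marginals (Theorem 2).
- We show that both $K/4$ and $n^{-1/4}$ are sharp. We also show that exact efficiency in general requires some prior bound on the learner's rate, which our tuning uses (Theorem 3).

**Organization.** Section 2 describes the model and earlier work. Section 3 gives the bound and the estimator, and Section 4 contains the main results. Section 5 computes the gain in an example. All proofs are in the appendix.

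**Notation.** The factors $W=(W_1,\dots,W_K)$ take values in arbitrary measurable spaces and have marginal laws $P_k$. The number $K$ is fixed. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(P)$. For $T\subseteq[K]$, write $-T=[K]\setminus T$, and let $E_Tf$ integrate $f$ over the coordinates in $-T$ against their marginals. The Hölder norm $\|f\|_{C^s}$ on $[0,1]^K$ bounds all derivatives of order less than $s$, together with the Hölder constants of exponent $s-\lceil s\rceil+1$ of the highest of them. Constants $C$ may change from line to line.

## 2 PROBLEM FORMULATION

### 2.1 Causal ANOVA

We observe $n$ i.i.d. copies of $(Y,W)$ under the two assumptions of ZG.

**Assumption 1 (Independent factors).** $P_W=P_1\otimes\dots\otimes P_K$.

**Assumption 2 (Additive independent error).** The potential outcomes are $Y(w)=\mu(w)+\varepsilon$, where $\varepsilon$ has mean zero and is independent of $W$, and $Y=Y(W)$.

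Let $F$ and $\sigma^2$ be the law and variance of $\varepsilon$. Throughout, $\mu$ is bounded, $E\varepsilon^4<\infty$ and $V=\operatorname{Var}Y>0$. For nonempty $S\subseteq[K]$, set
$$A=E_{[K]}-E_{-S}\quad\text{(total)},\qquad\text{or}\qquad A=\prod_{k\in S}(E_{[K]}-E_{-\{k\}})\quad\text{(interaction)},$$
and let $A_0=E_{[K]}-E_\emptyset$. These operators are orthogonal projections that annihilate constants, and each has the form $\sum_Tc_TE_T$. By Proposition 1 of ZG and inclusion–exclusion, the explainability is
$$\xi=\theta/V,\qquad \theta=\|A\mu\|^2,\qquad V=\|A_0\mu\|^2+\sigma^2 .$$

### 2.2 Fisher information and adaptive estimation

The Fisher information of an arbitrary law $F$ is
$$I=\sup\big\{(E\phi'(\varepsilon))^2/E\phi(\varepsilon)^2:\ \phi\in C_c^1(\mathbb R),\ E\phi(\varepsilon)^2>0\big\}.\tag{1}$$
It is finite if and only if $F$ has an absolutely continuous density $p$ with $\int(p'/p)^2p<\infty$, and it then equals this integral (Huber, 1981, Chapter 4, Theorem 4.2). Put $\psi_*=-p'/(Ip)$ if $I<\infty$, and $\psi_*=0$ otherwise. In both cases $E\psi_*(\varepsilon)^2=1/I$.

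Adaptation to an unknown error law is classical (Beran, 1974; Stone, 1975; Bickel, 1982). Stone needs no regularity of that law to estimate a center of symmetry. Our score estimate follows Beran's use of Fourier series and Newey's (1988) use of a growing set of moment restrictions.

The closest earlier work is Schick (1993). He derives efficient influence functions and estimators for regression functionals when the regression function, the error law and the covariate law are smooth. For $I<\infty$, Proposition 1 below is a projection of that familiar kind (see also Tsiatis, 2006, Chapter 5). Our contribution is its attainment under the conditions of Section 4.

### 2.3 One-step and higher-order corrections

One-step estimators of explained variance attain the bound of the unrestricted model when the regression error is $o_P(n^{-1/4})$ (Williamson et al., 2021; Dette and Han, 2026). Over Hölder classes this requires $s>K/2$.

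The threshold $K/4$ is known for quadratic functionals (Bickel and Ritov, 1988; Robins et al., 2009). It is reached by higher-order influence functions (Robins et al., 2008) and by two independent undersmoothed fits (Newey and Robins, 2018; McClean et al., 2024). Those estimators also target the unrestricted bound.

We borrow the two-fit construction for the quadratic part of our estimator. For its non-polynomial part we use a Taylor expansion with independent fits, as in Koltchinskii and Li (2023), with an order that grows with $n$.

## 3 ESTIMATION

### 3.1 Baseline influence function

For $B=\sum_Tc_TE_T$, define
$$\Gamma_B=\sum_Tc_T\{2\mu E_T\mu-(E_T\mu)^2\},\qquad \gamma_B=\sum_{k=1}^K(E_{\{k\}}-E_\emptyset)\Gamma_B .$$
Put $a=2(A\mu-\xi A_0\mu)$ and $\gamma=\gamma_A-\xi\gamma_{A_0}$. For a centered $\psi\in L_2(F)$, let
$$\varphi_\psi(Y,W)=V^{-1}\{a(W)\psi(\varepsilon)-\xi(\varepsilon^2-\sigma^2)+\gamma(W)\}.$$
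Since $Ea(W)=0$, the three terms are orthogonal, and
$$\operatorname{Var}\varphi_\psi=V^{-2}\{\|a\|^2E\psi(\varepsilon)^2+\xi^2\operatorname{Var}(\varepsilon^2)+\|\gamma\|^2\}.\tag{2}$$
Under Assumption 2, the influence function $\varphi_{\rm EIF}$ of ZG's estimator (their Proposition 2) is $\varphi_\psi$ with $\psi(x)=x$.

### 3.2 Influence function leveraging the error structure

**Proposition 1.** *Under Assumptions 1 and 2, the efficient influence function of $\xi$ is $\varphi_*:=\varphi_{\psi_*}$, relative to the submodels in Appendix B.1. Thus $\operatorname{Var}\varphi_*$ is a lower bound on the asymptotic variance of regular estimators and on the local asymptotic minimax squared error. Moreover,*
$$\operatorname{Var}\varphi_{\rm EIF}-\operatorname{Var}\varphi_*=\|a\|^2(\sigma^2-1/I)/V^2 .$$
*If $\xi>0$ and $\sigma^2>0$, this difference is positive unless $F$ is Gaussian.*

We call an estimator $\hat\xi$ *efficient on a class* of laws, which may depend on $n$, if along every sequence of laws from that class
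$$\sqrt n(\hat\xi-\xi)=n^{-1/2}\sum_{i=1}^n\varphi_*(Y_i,W_i)+o_P(1).\tag{3}$$

### 3.3 Estimator leveraging the error structure

For any integrable $z$, the product $a(W)z(\varepsilon)$ has mean zero and can serve as a control variate. If $Ez'(\varepsilon)=0$, an error in the regression has no first-order effect on this mean. A poor choice among such $z$ therefore costs only variance.

Enumerate the positive rationals as $t_1,t_2,\dots$ with $t_j\le j$, for example by ordering them by numerator plus denominator. For an integer $\Lambda\ge1$, let $u(x)=(\cos t_jx,\sin t_jx)_{j\le\Lambda}$ and define
$$z(x)=u(x)-Eu(\varepsilon)-xEu'(\varepsilon),$$
$$\beta=-\{Ez(\varepsilon)z(\varepsilon)^\top+\Lambda^{-1}\mathrm{Id}\}^{-1}E\{z(\varepsilon)\varepsilon\},\qquad\psi_\Lambda(x)=x+\beta^\top z(x).$$

The errors are unobserved. Given regression fits $f_0,\dots,f_m$ with $m=\lceil\log n\rceil+1$, we replace $h(\varepsilon)$, for smooth $h$, by
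$$[h](Y,W)=\sum_{j=0}^m\frac{h^{(j)}(Y-f_0(W))}{j!}\prod_{l=1}^j\{f_0(W)-f_l(W)\}.\tag{4}$$
The fits may all coincide, in which case $[h]=h(Y-f_0(W))$.

On a held-out fold of size $N$, let $\mathbb P_N$ and $\operatorname{Var}_N$ denote the sample mean and variance. Define $\hat E_T$ like $E_T$, but with each $P_k$ replaced by the empirical law of $W_k$ on that fold. Put $\hat B=\sum_Tc_T\hat E_T$, and let $\hat\gamma_B$ be $\gamma_B$ with $(\mu,E_T)$ replaced by $(f_0,\hat E_T)$.

**Algorithm 1 (Cross-fitting with an adaptive score).** Split the data into a fixed number of folds, at least two, of nearly equal size. On each fold, do the following.

1. **Nuisance estimation.** Obtain $f_0,\dots,f_m$ from the other folds.
2. **Score estimation.** With $R=Y-f_1(W)$, compute
$$\hat z=[u]-\mathbb P_N[u]-R\,\mathbb P_N[u'],\qquad \hat\beta=-(\mathbb P_N\hat z\hat z^\top+\Lambda^{-1}\mathrm{Id})^{-1}\mathbb P_N(\hat zR),\qquad\hat\rho=\hat\beta^\top\hat z .$$
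3. **Correction.** Compute $\check\xi=\hat\theta/\hat V$, defined arbitrarily if $\hat V=0$, where
$$\hat\theta=\hat E_\emptyset(f_1\hat Af_2)+\mathbb P_N\{(\hat Af_1)(Y-f_2)+(\hat Af_2)(Y-f_1)\}+2\mathbb P_N\{(\hat Af_0)\hat\rho\},$$
$$\hat V=\operatorname{Var}_NY-\operatorname{Var}_Nf_0+\hat E_\emptyset(f_0\hat A_0f_0)+2\mathbb P_N\{(\hat A_0f_0)\hat\rho\}.$$
4. **Fitted influence function.** With $R_0=Y-f_0(W)$, compute
$$\hat\varphi=\hat V^{-1}\{2(\hat Af_0-\check\xi\hat A_0f_0)(R+\hat\rho)-\check\xi(R_0^2-\mathbb P_NR_0^2)+\hat\gamma_A-\check\xi\hat\gamma_{A_0}\}.$$

**Output.** Average $\check\xi$ and $\mathbb P_N\hat\varphi^2$ over the folds, with weights $N/n$, to obtain $\hat\xi$ and $\hat\tau^2$.

## 4 INFERENCE

### 4.1 Asymptotic distribution of the estimator

The law of the data may depend on $n$. For each fold, suppose there is a $\sigma$-field $\mathcal G$ of training information such that $f_0$ is $\mathcal G$-measurable. Suppose also that, given $\mathcal G$, the fits $f_1,\dots,f_m$ are independent with a common mean function $\mu+b$. Thus $b$ is their bias. Put
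$$\eta^2=\max_{0\le l\le m}E(\|f_l-\mu\|^2\mid\mathcal G),\qquad \omega=\max_{1\le l\le m}\sup_{\|v\|\le1}\operatorname{Var}(\langle f_l,v\rangle\mid\mathcal G).$$

**Theorem 1.** *In addition to Assumptions 1 and 2, assume the following for each fold.*

- *(C1) (Boundedness) For a constant $M$, we have $|\mu|\le M$, $E\varepsilon^4\le M$ and $V\ge1/M$. With probability tending to one, $|f_0(w)|\le M$ and $E(f_l(w)^2\mid\mathcal G)\le M^2$ for all $l$ and $P_W$-almost all $w$.*
- *(C2) (Rates) $\sqrt n\|b\|^2+\eta(1+\sqrt{n\omega})=O_P(r_n)$ for a sequence with $n^{-1/2}\le r_n\to0$.*
- *(C3) (Tuning) $\Lambda=o(\log(1/r_n))$.*

*Then*
$$\sqrt n(\hat\xi-\xi)=n^{-1/2}\sum_{i=1}^n\varphi_{\psi_\Lambda}(Y_i,W_i)+O_P(e^{C\Lambda}r_n),\tag{5}$$
*and the remainder is $o_P(1)$. For every $\Lambda$, $\operatorname{Var}\varphi_{\psi_\Lambda}\le\operatorname{Var}\varphi_{\rm EIF}$. If $F$ is fixed and $\Lambda\to\infty$, then $\hat\xi$ has the efficient expansion (3).*

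**Corollary 1.** *Under (C1)–(C3), let $F$ be fixed and let $\Lambda$ be constant or tend to infinity. If $\operatorname{Var}\varphi_{\psi_\Lambda}$ stays bounded away from zero, then $\sqrt n(\hat\xi-\xi)/\hat\tau\to\mathcal N(0,1)$ in distribution. Hence $\hat\xi\pm\Phi^{-1}(1-\alpha/2)\hat\tau/\sqrt n$ has asymptotic coverage $1-\alpha$.*

**Remark 1 (A single fit).** Take one bounded learner $f_0=\dots=f_m=\hat\mu$, and let $\mathcal G$ contain all the training information. Then $\omega=0$, and (C2) holds for some $r_n$ exactly when $\|\hat\mu-\mu\|=o_P(n^{-1/4})$, which is one of ZG's conditions. Every constant $\Lambda$ is then allowed, and a large one brings the variance arbitrarily close to the bound. If $\|\hat\mu-\mu\|=O_P(n^{-1/4-c})$ for some unknown $c>0$, the choice $\Lambda=\lceil\sqrt{\log n}\rceil$ attains the bound.

**Remark 2 (Without Assumption 2).** ZG's limit theorem also applies to $\xi$ as a regression functional when Assumption 2 fails. Its conditions can be weakened there too. Suppose $Y$ and $\hat\mu$ are bounded, $\|\hat\mu-\mu\|=o_P(n^{-1/4})$, and $\hat\upsilon$ is any $L_2$-consistent training estimate of $\upsilon=E(Y^2\mid W)$. In Algorithm 1, use the single fit $\hat\mu$, set $\hat\rho=0$, and take
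$$\hat V=\mathbb P_N(Y^2-\hat\upsilon)+\hat E_\emptyset\hat\upsilon-\{\mathbb P_N(Y-\hat\mu)+\hat E_\emptyset\hat\mu\}^2 .$$
The resulting estimator is asymptotically linear with influence function $\varphi_{\rm EIF}$.

### 4.2 Minimal smoothness

With independent fits, (C2) allows the total error $\eta$ to vanish more slowly than any power of $n$. This permits heavy undersmoothing.

**Theorem 2.** *Let the factors take values in $[0,1]$. There is a choice of learner and of $\Lambda$, depending only on $n$ and $K$, with the following property. For every $s>K/4$, every $M<\infty$ and every centered $F$ with a finite fourth moment, Algorithm 1 is efficient on the class of laws satisfying Assumptions 1 and 2 with error law $F$, $\|\mu\|_{C^s}\le M$ and $V\ge1/M$. The marginals $P_1,\dots,P_K$ are unrestricted. The conclusion of Corollary 1 holds when $\operatorname{Var}\varphi_*$ stays bounded away from zero.*

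### 4.3 Necessity of the conditions

**Theorem 3.** *Let $W$ be uniform on $[0,1]^K$. Fix a bounded $\mu_0$ with $\|A\mu_0\|>0$, and consider regression functions $\mu_0+\nu$. Estimators may use knowledge of $\mu_0$, $P_W$ and $F$.*

*(a) Let $F$ be standard Gaussian, $0<s\le K/4$ and $c>0$. No estimator is efficient on $\{\|\nu\|_{C^s}\le c,\ \|\nu\|_\infty\le cn^{-1/4}\}$.*

*(b) Let $F$ have density proportional to $e^{-|x|}(1+\mathbf 1\{|x|\le1\})$. For every estimator there is a sequence $c_n\to0$ such that the estimator is not efficient on $\{\|\nu\|_\infty\le1,\ \|\nu\|\le c_nn^{-1/4}\}$.*

Part (a) uses the classical random-sign construction for quadratic functionals. It shows that Theorem 2 fails for every $s\le K/4$, and that $o_P(n^{-1/4})$ cannot be relaxed to $O_P(n^{-1/4})$ in Remark 1.

In part (b), $\mu_0$ is a fit with error $o(n^{-1/4})$, yet no procedure is efficient along all such sequences. Some link between the tuning and the rate, as in (C3), is therefore unavoidable.

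## 5 EXAMPLE

Let $W_1$ be uniform on $\{-1,1\}$, let $\mu(w)=tw_1$, and let $\xi$ be the total explainability of $W_1$. Then $\gamma=0$ and $a=2(1-\xi)\mu$, so (2) becomes
$$\operatorname{Var}\varphi_\psi=4\xi(1-\xi)^3\,\frac{E\psi(\varepsilon)^2}{\sigma^2}+\xi^2(1-\xi)^2\Big(\frac{E\varepsilon^4}{\sigma^4}-1\Big).$$
The table evaluates this formula at $\xi=0.05$.

| Error law | $\sigma^2I$ | $\operatorname{Var}\varphi_{\rm EIF}$ | $\operatorname{Var}\varphi_*$ | Ratio |
|---|---|---|---|---|
| Gaussian | 1 | 0.1760 | 0.1760 | 1 |
| Laplace | 2 | 0.1828 | 0.0970 | 1.9 |
| Centered gamma, shape 3 | 3 | 0.1805 | 0.0662 | 2.7 |
| Uniform | $\infty$ | 0.1733 | 0.0018 | 96 |

For uniform errors the ratio is $1+5(1-\xi)/\xi$, which is unbounded as $\xi\to0$.

## 6 DISCUSSION

The error restriction that identifies causal explainability also improves its estimation, and the improvement requires no smoothness of the error law or of the factor laws. The gain does rely on that restriction. If the error law varies with $W$, the control variate can be biased, and Remark 2 should be used instead.

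Several questions remain. Our results are asymptotic, and the finite-sample choice of $\Lambda$ needs study. The learner in Theorem 2 is designed for the proof and is expensive to compute. Finally, Corollary 1 does not cover $\xi=0$. For total explainabilities, ZG's randomization test remains available at that boundary.

## References

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74, 97–114.

Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.* 2, 63–74.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10, 647–671.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50, 381–393.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Dette, H. and Han, F. (2026). Efficient estimation of measures of functional dependence. arXiv:2610.25421.

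Gao, Z. and Zhao, Q. (2025). Counterfactual explanability of black-box prediction models. *PMLR* 275.

Huber, P. J. (1981). *Robust Statistics.* Wiley.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Econometrics* 38, 301–339.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

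Schick, A. (1993). On efficient estimation in regression models. *Ann. Statist.* 21, 1486–1521.

Sobol', I. M. (2001). Global sensitivity indices for nonlinear mathematical models and their Monte Carlo estimates. *Math. Comput. Simul.* 55, 271–280.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3, 267–284.

Tsiatis, A. A. (2006). *Semiparametric Theory and Missing Data.* Springer.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Williamson, B. D., Gilbert, P. B., Carone, M. and Simon, N. (2021). Nonparametric variable importance assessment using machine learning techniques. *Biometrics* 77, 9–22.

Zhang, W. and Gao, Z. (2025). Estimation and inference for causal explainability. arXiv:2512.20219.

# Appendix

**Organization.** Appendix A contains four lemmas, and Appendix B proves the results in the text.

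**Conventions.** In Lemmas 1 and 2 and in Appendices B.2 and B.3, we fix a fold and work on the $\mathcal G$-measurable event in (C1). Expectations there are conditional on $\mathcal G$, and Markov's inequality turns moment bounds into $O_P$ bounds. We write $Pg$ for integration over a new observation with the fits held fixed, and $\|g\|_N^2=\mathbb P_N|g|^2$. The operator $B$ is either $A$ or $A_0$.

The symbol $\kappa$ denotes any factor of the form $e^{C\Lambda}$, so $\kappa r_n\to0$ by (C3). A term is *negligible* if it is $O_P(\kappa r_n/\sqrt n)$, and $\approx$ denotes equality up to negligible terms. Put $\delta=\|b\|+\sqrt\omega+n^{-1/2}$. Since $\|b\|\le\eta\le2M$ and $\omega\le\eta^2$, (C2) gives
$$\eta+\delta=O_P(r_n),\qquad\delta^2+\eta\sqrt\omega+\eta/\sqrt n\approx0.\tag{6}$$

We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $Z$ is a square-integrable function of independent variables and $Z_i$ does not depend on the $i$th of them, then $\operatorname{Var}Z\le\sum_iE(Z-Z_i)^2$.

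## A Additional lemmas

A *grid point* is a vector $X=(W_{1,i_1},\dots,W_{K,i_K})$ with fixed indices in the fold. By Assumption 1, the $KN$ entries $W_{k,i}$ are independent, so every grid point has law $P_W$.

**Lemma 1 (Empirical marginals).**

*(i) For fixed $f\in L_2(P_W)$ and any grid point $X$, $E\{(\hat E_Tf-E_Tf)(X)\}^2\le K\|f\|^2/N$. Hence, for $l=0,1,2$, $\|\hat Bf_l-Bf_l\|_N=O_P(n^{-1/2})$ and $\|\hat Bf_l-B\mu\|_N=O_P(r_n)$.*

*(ii) If $(f,g)$ is $(f_1,f_2)$ or $(f_0,f_0)$, then $\hat E_\emptyset(f\hat Bg)\approx\langle f,Bg\rangle+\mathbb P_N\gamma_B$.*

*Proof.* (i) The difference is an average of terms $f(X_T,X'_{-T})-E_Tf(X)$ over grid points $X'$. These terms are centered given $X_T$ and have second moment at most $\|f\|^2$. Two of them are conditionally independent unless they share an entry in a coordinate outside $T$. This happens for a fraction at most $K/N$ of pairs. The consequences follow by conditioning on the training data and using (6).

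(ii) By linearity it suffices to treat $E_T$ in place of $B$. The statistic averages $f(X)g(X')$ over pairs of grid points with the same indices in $T$. Call a pair *regular* if its indices differ in every other coordinate. All but a fraction $K/N$ of the pairs are regular.

For any pair, put
$$D=f(X)g(X')-\mu(X)\mu(X')=(f-\mu)(X)\,g(X')+\mu(X)\,(g-\mu)(X').$$
Then $ED^2\le C\eta^2$, by (C1) and either the conditional independence of $f_1,f_2$ or the boundedness of $f_0$. Given the training data, a regular pair has mean $\bar D=\langle f,E_Tg\rangle-\|E_T\mu\|^2$, and pairs with no common entry are independent. In the second moment of the average of $D-\bar D$, all but a fraction $C/N$ of the terms therefore vanish. That average is $O_P(\eta/\sqrt n)$.

It remains to expand the average of $\mu(X)\mu(X')$. Restricting it to regular pairs changes it by $O(1/N)$ and gives a $K$-sample U-statistic with a bounded kernel. Its Hoeffding components of order at least two have total variance $O(N^{-2})$. Its mean is $\|E_T\mu\|^2$, and its first-order component in coordinate $k$ is the sample mean of
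$$(E_{\{k\}}-E_\emptyset)(E_T\mu)^2\quad(k\in T),\qquad 2(E_{\{k\}}-E_\emptyset)(\mu E_T\mu)\quad(k\notin T).\tag{7}$$
In both cases this equals $(E_{\{k\}}-E_\emptyset)\{2\mu E_T\mu-(E_T\mu)^2\}$. ∎

**Lemma 2 (Debiased residuals).** *Let $h$ be a nonrandom smooth function with $Eh'(\varepsilon)=0$ and $\|h^{(j)}\|_\infty\le2\Lambda^j$ for $j\ge1$. Let $g(w)$ be $\mathcal G$-measurable with $|g|\le C$. Then $D=[h]-h(\varepsilon)$ satisfies*
$$ED^2\le\kappa\eta^2,\qquad E|\mathbb P_N(gD)|\le\kappa\{\|b\|^2+\eta\sqrt\omega+\eta/\sqrt n+1/n\}.$$
*In particular, $\mathbb P_N(gD)$ is negligible and is also $O_P(\kappa\delta)$.*

*Proof.* Put $\Delta=\mu-f_0$ and $d_l=f_0-f_l$. Then $Ed_l(w)^2\le4M^2$ and $E\|d_l\|^2\le4\eta^2$. By conditional independence, for nonempty $J\subseteq[m]$,
$$\Big(E\Big\|\prod_{l\in J}d_l\Big\|^2\Big)^{1/2}\le2\eta(2M)^{|J|-1}.\tag{8}$$
Since $Y-f_0=\varepsilon+\Delta$, equations (4) and (8) give
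$$(ED^2)^{1/2}\le2\Lambda\eta+\sum_{j\ge1}4\eta\Lambda^j(2M)^{j-1}/j!\le\kappa\eta .$$
It follows that $E|(\mathbb P_N-P)(gD)|\le\kappa\eta/\sqrt n$.

Let $H(t)=Eh(\varepsilon+t)$. Then $H'(0)=0$ and $|H^{(j)}|\le2\Lambda^j$ for $j\ge1$. Because $\varepsilon$ is independent of $W$,
$$Z:=P(gD)=\int g\Big\{\sum_{j=0}^m\frac{H^{(j)}(\Delta)}{j!}\prod_{l\le j}d_l-H(0)\Big\}dP_W .$$

*Mean of $Z$.* Each $d_l$ has mean $-\Delta-b$, which is bounded by $2M$ in absolute value. The expectation of the sum over $j$ is thus the Taylor polynomial of $H$ about $\Delta$, evaluated at $-b$. It differs from $H(-b)$ by at most
$$2(2M\Lambda)^{m+1}/(m+1)!\le2e^{-m-1}e^{2eM\Lambda}\le\kappa/n .$$
Also $|H(-b)-H(0)|\le\Lambda^2b^2$. Hence $|EZ|\le\kappa(\|b\|^2+1/n)$.

*Variance of $Z$.* For each $l$, $Z$ equals $-\langle f_l,v_l\rangle$ plus a term not involving $f_l$, where
$$v_l=g\sum_{j=l}^m\frac{H^{(j)}(\Delta)}{j!}\prod_{l'\le j,\ l'\ne l}d_{l'} .$$
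Efron–Stein gives $\operatorname{Var}Z\le\omega\sum_lE\|v_l\|^2$. For the term $j=1$ use $|H'(\Delta)|\le2\Lambda^2|\Delta|$, and for $j\ge2$ use (8). Each $j$ occurs for $j$ values of $l$, so
$$\sum_l(E\|v_l\|^2)^{1/2}\le C\eta\Big\{\Lambda^2+\sum_{j\ge2}j\Lambda^j(2M)^{j-2}/j!\Big\}\le\kappa\eta .$$
Thus $\operatorname{Var}Z\le\kappa\omega\eta^2$. Adding the three bounds proves the second inequality. The last assertion follows from (6) and $\|b\|\le\eta\le2M$. ∎

**Lemma 3 (Score approximation).** *For every $\Lambda$, $E\psi_\Lambda(\varepsilon)=0$ and $E\psi_\Lambda(\varepsilon)^2\le\sigma^2$. As $\Lambda\to\infty$, $\psi_\Lambda\to\psi_*$ in $L_2(F)$.*

*Proof.* Both $\varepsilon$ and $z(\varepsilon)$ are centered. The vector $\beta$ minimizes $E\{\varepsilon+v^\top z(\varepsilon)\}^2+|v|^2/\Lambda$ over $v$. Comparison with $v=0$ gives the variance bound.

Let $h$ be a trigonometric polynomial with rational frequencies and $Eh'(\varepsilon)\ne0$. For large $\Lambda$, the function $\{h(x)-Eh(\varepsilon)\}/Eh'(\varepsilon)$ equals $x+v^\top z(x)$, with $|v|$ independent of $\Lambda$. Therefore
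$$\limsup_\Lambda E\psi_\Lambda(\varepsilon)^2\le Eh(\varepsilon)^2/\{Eh'(\varepsilon)\}^2 .$$
Given $\phi\in C_c^1$, extend it with period $2\pi J$ for a large integer $J$. The Fejér means of the extension converge uniformly, together with their derivatives. Letting $J\to\infty$ yields such polynomials with $h\to\phi$ and $h'\to\phi'$ boundedly and pointwise. By dominated convergence and (1), $\limsup E\psi_\Lambda(\varepsilon)^2\le1/I$. This settles the case $I=\infty$.

If $I<\infty$, both $\psi_\Lambda p$ and its derivative are integrable. Integration by parts gives $E(\psi_\Lambda\psi_*)=E\psi_\Lambda'/I=1/I$. Hence
$$E(\psi_\Lambda-\psi_*)^2=E\psi_\Lambda^2-1/I,\tag{9}$$
which tends to zero. ∎

The last lemma supplies a learner for an arbitrary design. It uses maximal-volume bases, known as barycentric spanners (Awerbuch and Kleinberg, 2008), and a leave-one-out count.

**Lemma 4 (A low-bias learner).** *There is an estimator $\hat g$, based on $n_0\ge2$ observations and depending only on $n_0$ and $K$, with the following property. Suppose $0<s<\min(K/2,\lfloor K/4\rfloor+1)$, $\|\mu\|_{C^s}\le M$ and $\sigma\le M$. Then, for every $P_W$ on $[0,1]^K$ and every $v\in L_2(P_W)$,*
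$$\sup_wE\hat g(w)^2\le C,\qquad\|E\hat g-\mu\|^2\le Cn_0^{-2s/K},\qquad\operatorname{Var}\langle\hat g,v\rangle\le C\frac{\log^3n_0}{n_0}\|v\|^2,$$
*where $C$ depends only on $K$, $s$ and $M$.*

*Proof.* Let $\chi(w)\in\mathbb R^q$ list the monomials of total degree at most $\lfloor K/4\rfloor$. Say that a collection of points *represents* $w$ if $\chi(w)=\sum_ic_i\chi(w_i)$ for at most $q$ of its points, with all $|c_i|\le1$.

From any finite collection, choose points whose vectors $\chi$ form a basis of maximal volume for the span of all the vectors. By Cramer's rule, these at most $q$ points represent all the others. Apply this to the members of an i.i.d. sample of size $t+1$ that lie in a set $Q$. Exchangeability gives
$$P\{W\in Q,\ W\text{ is not represented by the points in }Q\text{ among }t\text{ further draws}\}\le\frac q{t+1}.\tag{10}$$

*Construction.* Let $Q_j(w)$ be the dyadic cube of side $2^{-j}$ containing $w$, for $0\le j\le j_*=\lceil\log_2n_0\rceil$. Let $j(w)$ be the largest $j$ for which the sample points in $Q_j(w)$ represent $w$. If there is none, put $j(w)=-1$ and predict zero.

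Otherwise, fix a permutation $\pi$ of $[n_0]$. Among index sets of size at most $q$ whose points lie in $Q_{j(w)}(w)$ and represent $w$, select the one minimizing $\sum_i2^{\pi(i)}$. Take its admissible coefficients of least Euclidean norm and put $g_\pi(w)=\sum_ic_iY_i$. Let $\hat g$ be the average of $g_\pi$ over all $\pi$. Given the design, $g_\pi(w)$ has second moment at most $(2qM)^2$, which proves the first bound.

*Bias.* The coefficients reproduce the Taylor polynomial of $\mu$ at $w$. The bias given the design is therefore at most $C2^{-sj(w)}$. Summing (10) over the cubes of level $j$ gives $P\{j(W)<j\}\le q2^{jK}/n_0$. By Jensen's inequality and $2s<K$,
$$\|E\hat g-\mu\|^2\le C2^{-2sj_*}+C\sum_{j=0}^{j_*}2^{-2sj}\min(1,2^{jK}/n_0)\le Cn_0^{-2s/K}.$$

*Variance.* Let $L_{ij}(w)$ be the fraction of permutations that select observation $i$ at $w$, multiplied by $\mathbf 1\{j(w)=j\}$. Then $\sum_iL_{ij}\le q$. Deleting an observation that was not selected leaves $g_\pi(w)$ unchanged, if $j_*$ and $\pi$ are held fixed. Efron–Stein, followed by Minkowski's inequality given the design, yields
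$$\operatorname{Var}\langle\hat g,v\rangle\le C\sum_iE\Big(\sum_j\int L_{ij}|v|\,dP_W\Big)^2\le C(j_*+1)\sum_{i,j}E\Big[\int L_{ij}\,dP_W\int L_{ij}v^2\,dP_W\Big].\tag{11}$$

For $J\subseteq[n_0]$, let $e(Q,J)$ be the $P_W$-mass of the points of $Q$ not represented by the observations of $J$ that lie in $Q$. If $i$ is selected at $w$, its predecessors under $\pi$ in the selected cube do not represent $w$, since they would give a smaller sum. A given set $J\not\ni i$ is the predecessor set of $i$ with probability $\{(n_0-|J|)\binom{n_0}{|J|}\}^{-1}$. Hence
$$\int L_{ij}\,dP_W\le U(Q_j(W_i)),\qquad U(Q):=\sum_{J\subsetneq[n_0]}\frac{e(Q,J)}{(n_0-|J|)\binom{n_0}{|J|}} .$$
For a fixed cube, (10) gives
$$EU(Q)\le\sum_{t=0}^{n_0-1}\frac q{(n_0-t)(t+1)}\le\frac{C\log n_0}{n_0}.$$
Finally, $Q_j(W_i)=Q_j(w)$ whenever $L_{ij}(w)>0$. So (11) is at most $Cq(j_*+1)\sum_j\int EU(Q_j(w))\,v(w)^2\,dP_W(w)$, which gives the third bound. ∎

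## B Omitted proofs

### B.1 Proof of Proposition 1

Consider the submodels
$$dP_{k,t}=(1+tg_k)\,dP_k,\qquad dF_t=(1+tg_0)\,dF,\qquad Y=\mu(W)+th(W)+\varepsilon .$$
Here $g_0,\dots,g_K$ and $h$ are bounded and centered, $g_0$ is a constant plus a $C_c^1$ function, and $h=0$ if $I=\infty$. These laws satisfy both assumptions once the mean of $F_t$ is moved into the regression function, which does not affect $\xi$.

A location family with finite Fisher information is differentiable in quadratic mean. Hence so are these submodels, with scores
$$\dot\ell=\sum_kg_k(W_k)+g_0(\varepsilon)+h(W)(-p'/p)(\varepsilon),$$
where the last term is absent if $I=\infty$.

The quantity $\|E_T\mu\|^2$ is the integral of $\mu(w)\mu(w_T,w'_{-T})$ against one copy of $P_k$ for $k\in T$ and two copies for $k\notin T$. Its derivative in direction $g_k$ is the inner product of $g_k$ with (7). Therefore
$$\frac{d\xi}{dt}\Big|_{t=0}=V^{-1}\Big\{\langle a,h\rangle-\xi E\{\varepsilon^2g_0(\varepsilon)\}+\sum_k\langle\gamma,g_k\rangle\Big\}=E(\varphi_*\dot\ell).$$
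The last equality holds because the cross terms vanish by independence and centering. The scores form a linear space whose closure contains each of the three terms of $\varphi_*$. So $\varphi_*$ is the efficient influence function. The lower bounds are then the convolution and local asymptotic minimax theorems (van der Vaart, 1998, Theorems 25.20 and 25.21).

The variance difference follows from (2). Since $Aa=2(1-\xi)A\mu$, we have $a\ne0$ when $\xi>0$ and $\sigma^2>0$. If $I=\infty$, the difference is then positive. If $I<\infty$, the argument for (9) gives $\sigma^2-1/I=E\{\varepsilon-\psi_*(\varepsilon)\}^2$. This vanishes only if $p'(x)=-Ixp(x)$ almost everywhere, which makes $F$ Gaussian. ∎

### B.2 Proof of Theorem 1 and Remark 2

**Step 1: the numerator without its control variate.** Put $e_l=f_l-\mu$. Then
$$\begin{aligned}\mathbb P_N\{(\hat Af_1)(Y-f_2)\}={}&\mathbb P_N\{(A\mu)\varepsilon\}-\langle Af_1,e_2\rangle+\mathbb P_N\{(\hat Af_1-A\mu)\varepsilon\}\\&-\mathbb P_N\{(\hat Af_1-Af_1)e_2\}-(\mathbb P_N-P)\{(Af_1)e_2\}.\end{aligned}$$
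The last three terms are negligible, for the following reasons.

- The first is centered given the fits and all the factors, with variance $\sigma^2\|\hat Af_1-A\mu\|_N^2/N$. Lemma 1(i) applies.
- The second is $O_P(\eta/\sqrt n)$ by Cauchy–Schwarz and Lemma 1(i).
- The third is $O_P(\eta/\sqrt n)$, because $E(Af_1)(w)^2\le C$ and $f_1,f_2$ are conditionally independent.

Add the same identity with the indices exchanged, and use Lemma 1(ii) and
$$\langle f_1,Af_2\rangle-\langle Af_1,e_2\rangle-\langle Af_2,e_1\rangle=\theta-\langle e_1,Ae_2\rangle .$$
The term $\langle e_1,Ae_2\rangle$ has mean $\|Ab\|^2$ and, by Efron–Stein, variance at most $2\omega\eta^2$. It is negligible by (6). Hence
$$\hat\theta-2\mathbb P_N\{(\hat Af_0)\hat\rho\}\approx\theta+\mathbb P_N\{2(A\mu)\varepsilon+\gamma_A\}.\tag{12}$$

**Step 2: the denominator without its control variate.** Up to $O_P(1/n)$, we have $\operatorname{Var}_NY=\mathbb P_N(A_0\mu+\varepsilon)^2$ and $\operatorname{Var}_Nf_0=\mathbb P_N(A_0f_0)^2$. By boundedness, $(\mathbb P_N-P)\{(A_0f_0)^2-(A_0\mu)^2\}=O_P(\eta/\sqrt n)$. Lemma 1(ii) now gives
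$$\hat V-2\mathbb P_N\{(\hat A_0f_0)\hat\rho\}\approx V+\mathbb P_N\{2(A_0\mu)\varepsilon+\varepsilon^2-\sigma^2+\gamma_{A_0}\}.\tag{13}$$

**Step 3: the fitted score.** For bounded $\mathcal G$-measurable $g$,
$$\mathbb P_N(gR)=(\mathbb P_N-P)(gR)-\langle g,e_1\rangle=O_P(\delta).\tag{14}$$
The map (4) is linear, fixes constants, and sends the identity function to $R$. Consequently
$$\hat z=[z]-\alpha_0-R\alpha_1,\qquad\alpha_0=\mathbb P_N[u]-Eu(\varepsilon),\qquad\alpha_1=\mathbb P_N[u']-Eu'(\varepsilon).$$
Every component of $z$ satisfies the hypotheses of Lemma 2, and the number of components can be absorbed into $\kappa$. Also $|z(x)|\le\kappa(1+|x|)$. Lemma 2, Chebyshev's inequality and (14) give
$$\alpha_0=\mathbb P_N\{[z]-z(\varepsilon)\}+\mathbb P_Nz(\varepsilon)+Eu'(\varepsilon)\,\mathbb P_NR=O_P(\kappa\delta).$$
The same argument with $u'/\Lambda$ in place of $u$ gives $\alpha_1=O_P(\kappa\delta)$. By Lemma 2 and (6),
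$$\|\hat z-z(\varepsilon)\|_N+\|R-\varepsilon\|_N=O_P(\kappa r_n).\tag{15}$$
Since $E\varepsilon^4\le M$, the sample means of $z(\varepsilon)z(\varepsilon)^\top$ and $z(\varepsilon)\varepsilon$ are within $O_P(\kappa/\sqrt n)$ of their expectations. The inverses defining $\beta$ and $\hat\beta$ both have norm at most $\Lambda$. With (15), this gives
$$|\beta|\le\kappa,\qquad|\hat\beta-\beta|=O_P(\kappa r_n).\tag{16}$$

**Step 4: the control variates.** The function $g=Bf_0$ is bounded, centered and $\mathcal G$-measurable. We have
$$\begin{aligned}\mathbb P_N\{(\hat Bf_0)\hat z-(B\mu)z(\varepsilon)\}={}&\mathbb P_N\{(\hat Bf_0-B\mu)z(\varepsilon)\}+\mathbb P_N\{(\hat Bf_0-g)(\hat z-z(\varepsilon))\}\\&+\mathbb P_N\{g([z]-z(\varepsilon))\}-\alpha_0\mathbb P_Ng-\alpha_1\mathbb P_N(gR).\end{aligned}$$
All five terms are negligible.

- The first is centered given the fits and factors, so Lemma 1(i) applies as in Step 1.
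- The second is bounded by Cauchy–Schwarz, Lemma 1(i) and (15).
- The third is covered by Lemma 2.
- The last two are $O_P(\kappa\delta^2)$, by $\mathbb P_Ng=O_P(n^{-1/2})$ and (14).

Since $\mathbb P_N\{(B\mu)z(\varepsilon)\}=O_P(\kappa/\sqrt n)$, (16) yields
$$\mathbb P_N\{(\hat Bf_0)\hat\rho\}\approx\mathbb P_N\{(B\mu)(\psi_\Lambda(\varepsilon)-\varepsilon)\}.\tag{17}$$

**Step 5: conclusion.** Combining (12), (13) and (17),
$$\hat\theta-\theta\approx\mathbb P_N\{2(A\mu)\psi_\Lambda(\varepsilon)+\gamma_A\},$$
$$\hat V-V\approx\mathbb P_N\{2(A_0\mu)\psi_\Lambda(\varepsilon)+\varepsilon^2-\sigma^2+\gamma_{A_0}\}.$$
Both right-hand sides are $O_P(n^{-1/2})$ by Lemma 3, and $V\ge1/M$. Expanding the ratio gives $\check\xi-\xi\approx\mathbb P_N\varphi_{\psi_\Lambda}$. Averaging over the finitely many folds proves (5).

The variance comparison follows from (2) and Lemma 3. If $F$ is fixed and $\Lambda\to\infty$, the centered function $\varphi_{\psi_\Lambda}-\varphi_*$ has norm at most $C\|\psi_\Lambda-\psi_*\|_{L_2(F)}\to0$. This proves (3). ∎

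**Proof of Remark 2.** Step 1 needs only $E(\varepsilon\mid W)=0$ and a bounded conditional variance, so (12) remains valid. Lemma 1(i) with $T=\emptyset$ and Chebyshev's inequality give $(\hat E_\emptyset-\mathbb P_N)(\hat\upsilon-\upsilon)=o_P(n^{-1/2})$. By the Hoeffding decomposition of $\hat E_\emptyset\upsilon$, the estimate of $EY^2$ in $\hat V$ has influence function $Y^2-\upsilon+\sum_k(E_{\{k\}}-E_\emptyset)\upsilon$. The same holds for $EY$, with $(Y,\mu)$ in place of $(Y^2,\upsilon)$.

By the delta method, $\hat V$ has influence function $G-E(G\mid W)+\sum_k\{E(G\mid W_k)-V\}$, where $G=(Y-EY)^2$. This is the variance influence function in Proposition 2 of ZG, and the quotient rule gives $\varphi_{\rm EIF}$. ∎

### B.3 Proof of Corollary 1

We first show that $\|\hat\varphi-\varphi_{\psi_\Lambda}\|_N=o_P(1)$, term by term. Write
$$(\hat Bf_0)(R+\hat\rho)-(B\mu)\psi_\Lambda(\varepsilon)=(\hat Bf_0)\{R+\hat\rho-\psi_\Lambda(\varepsilon)\}+(\hat Bf_0-B\mu)\psi_\Lambda(\varepsilon).$$
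The first term has empirical norm $O_P(\kappa r_n)$ by (15) and (16), because $\hat Bf_0$ is bounded. The second has empirical norm $O_P(r_n)$ by Lemma 1(i), after conditioning on the fits and factors. Next, $R_0^2-\varepsilon^2=\Delta(2\varepsilon+\Delta)$ with $\Delta=\mu-f_0$, and this has empirical norm $O_P(\eta)$.

Let $\hat\Gamma_B$ be the fitted version of $\Gamma_B$. For $|T|\le1$, the operators $\mathbb P_N$ and $\hat E_\emptyset$ agree on functions of $W_T$. Jensen's inequality therefore gives
$$\|\hat E_T\hat\Gamma_B-E_T\Gamma_B\|_N\le\{\hat E_\emptyset(\hat\Gamma_B-\Gamma_B)^2\}^{1/2}+\|(\hat E_T-E_T)\Gamma_B\|_N .$$
Both terms are $O_P(r_n)$ by Lemma 1(i), since $|\hat\Gamma_B-\Gamma_B|\le C\sum_{T'\subseteq[K]}|\hat E_{T'}f_0-E_{T'}\mu|$. Together with the consistency of $\check\xi$ and $\hat V$, this proves the claim.

Let $\psi=\psi_\Lambda$ if $\Lambda$ is constant, and $\psi=\psi_*$ otherwise. Then $\|\varphi_{\psi_\Lambda}-\varphi_\psi\|\to0$. Also $|\varphi_\psi|\le C\{1+\varepsilon^2+|\psi(\varepsilon)|\}$, which is square-integrable and has a law that does not depend on $n$. The weak law and Lindeberg's theorem for triangular arrays thus apply to $\varphi_\psi^2$ and $\varphi_\psi$. Slutsky's lemma and (5) finish the proof. ∎

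### B.4 Proof of Theorem 2

Hölder classes on the cube are nested up to constants. We may therefore assume $K/4<s<\min(K/2,\lfloor K/4\rfloor+1)$, and enlarge $M$ so that it bounds $\sigma$ and $E\varepsilon^4$.

Put $k_n=\lceil e^{\sqrt{\log n}}\rceil$ and $\Lambda=\lceil(\log n)^{1/3}\rceil$. Divide the training data into $(m+m^2)k_n$ blocks of a common size $n_0\asymp n/(k_n\log^2n)$, discarding any remainder. Fit the estimator of Lemma 4 on each block and average the fits in groups of $k_n$. Use $m$ of the resulting i.i.d. averages as $f_1,\dots,f_m$. Let $f_0$ be the pointwise median of the other $m^2$, and let their blocks generate $\mathcal G$.

By Lemma 4, each average $f$ satisfies $\sup_wEf(w)^2\le C$, and
$$\|b\|^2\le n^{-2s/K+o(1)},\qquad E\|f-\mu\|^2\le C/k_n,\qquad n\omega\le C\log^5n .$$
The squared error of a median is at most twice the average squared error of its arguments. Hence $\|f_0-\mu\|^2=O_P(1/k_n)$ as well.

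Choose a constant $M'\ge M$ with $\sup_wP\{|f(w)|>M'\}\le1/16$. Then
$$P\{|f_0(w)|>M'\}\le2^{m^2}16^{-m^2/2}=2^{-m^2}.$$
Algorithm 1 evaluates $f_0$ only at grid points. There are at most $n^K$ of them, and they are independent of $f_0$. With probability tending to one, the output is therefore unchanged if $f_0$ is clipped to $[-M',M']$. Clipping does not increase its error.

For the clipped version, (C1) holds, and (C2) holds with $r_n=e^{-\sqrt{\log n}/3}$ because $2s/K>1/2$. Our $\Lambda$ satisfies (C3). All of this is true along every sequence of laws in the class, so Theorem 1 and Corollary 1 apply. ∎

### B.5 Proof of Theorem 3

Subscripts $\nu$ and $0$ refer to the regression functions $\mu_0+\nu$ and $\mu_0$. In both parts $\psi_*(x)=\lambda x$. We have $\lambda=1$ in (a), and $\lambda=0$ in (b), where the density jumps. Direct expansion gives
$$V_\nu(\xi_\nu-\xi_0)=\langle a_0,\nu\rangle+\|A\nu\|^2-\xi_0\|A_0\nu\|^2,\qquad V_0P_\nu\varphi_{*,0}=\lambda\langle a_0,\nu\rangle-\xi_0\|\nu\|^2 .\tag{18}$$

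For an estimator $\tilde\xi$, put $Z_n=\sqrt n(\tilde\xi-\xi_0-\mathbb P_n\varphi_{*,0})$. Every class in the theorem contains $\nu=0$, so we may assume $Z_n\to0$ in $P_0$-probability. In each part we construct a prior with three properties:

- $\nu$ lies in the class with probability tending to one;
- $\|\nu\|_\infty\to0$ uniformly over the prior;
- $Z_n\to0$ in probability under the mixture.

Suppose that $\tilde\xi$ is efficient on the class. Then (3) holds uniformly over the class, and hence also when $\nu$ is drawn from the prior. Since $|\varphi_{*,\nu}-\varphi_{*,0}|\le C\|\nu\|_\infty(1+Y^2)$, Chebyshev's inequality gives
$$\mathbb P_n(\varphi_{*,0}-\varphi_{*,\nu})=P_\nu\varphi_{*,0}+o_P(n^{-1/2}).$$
Subtracting (3) from $Z_n=o_P(1)$ shows that
$$D_n:=\sqrt n(\xi_\nu-\xi_0-P_\nu\varphi_{*,0})\to0\quad\text{in prior probability}.\tag{19}$$
We contradict (19) in each case.

**(a)** Divide $[0,1]^K$ into $J^K$ equal cubes, where $J=\lceil n^{1/K}\rceil$. Let $\phi\ne0$, with $|\phi|\le1$, be a product of smooth univariate functions that are supported in $(0,1)$ and integrate to zero. Let $\phi_Q$ be $\phi$ with its argument rescaled to the cube $Q$. With independent random signs $\zeta_Q$, take
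$$\nu=c'n^{-1/4}\sum_Q\zeta_Q\phi_Q .$$
Its Hölder norm is at most $Cc'n^{-1/4}J^s$, so it lies in the class for a small constant $c'\in(0,1]$.

Let $\nu'$ be an independent copy of $\nu$. The likelihood ratio of the mixture with respect to $P_0^n$ has second moment
$$E\Big(\int e^{\nu\nu'}dP_W\Big)^n\le e\,Ee^{n\langle\nu,\nu'\rangle}\le e\{\cosh(\sqrt nJ^{-K})\}^{J^K}\le e^{3/2}.$$
Here we used $e^x\le1+x+x^2$ for $|x|\le1$, and $\cosh x\le e^{x^2/2}$. By Cauchy–Schwarz, $Z_n\to0$ under the mixture.

Since $E_T\nu=0$ for $T\ne[K]$, we have $A\nu=A_0\nu=\nu$. Moreover, $\sqrt n\|\nu\|^2=c'^2\|\phi\|^2$ and $E\langle a_0,\nu\rangle^2=O(n^{-3/2})$. By (18), $D_n\to c'^2\|\phi\|^2/V_0>0$, contradicting (19).

**(b)** Choose $\alpha_n\to0$ with $P_0(|Z_n|>\alpha_n)\le\alpha_n$. Let $t=t(n)\to0$ with $t\ge1/\log n$, at a rate fixed below, and put $\pi_n=1/(t\sqrt n)$. Divide the cube into $n^3$ slabs of equal volume. Include each slab in a set $U$ independently with probability $\pi_n$, and take $\nu=ta_0\mathbf 1_U$.

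With probability at least $1-1/n$, no two observations share a slab. The mixture is therefore within total variation distance $1/n$ of $\tilde P^n$, where $\tilde P$ has uniform factors and conditional density
$$(1-\pi_n)\,p(y-\mu_0(w))+\pi_n\,p(y-\mu_0(w)-ta_0(w)).$$
We have $p(x-v)/p(x)\le2e$ for $|v|\le1$. So $d\tilde P^n/dP_0^n$ has second moment at most $(1+C\pi_n^2)^n\le e^{C/t^2}$ for large $n$. Let $t\to0$ so slowly that $\alpha_ne^{C/t^2}\to0$. Cauchy–Schwarz again gives $Z_n\to0$ under the mixture.

Under the prior, $\langle a_0,\nu\rangle$ has mean $\|a_0\|^2/\sqrt n$ and variance $O(n^{-3})$, while $\|\nu\|^2=t\langle a_0,\nu\rangle$. With probability tending to one, $\nu$ therefore lies in the class with $c_n=2\|a_0\|\sqrt t$. By (18), $D_n\to\|a_0\|^2/V_0$, which is positive by Appendix B.1. This contradicts (19). ∎
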